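\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{On shrinkage estimation for unknown symmetric populations:\\ Stein's paradox without a parametric model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the estimation of the centres of $d$ unrelated populations, about which nothing is known except that they have symmetric densities and finite variances. For $d\ge3$ and samples of size at least four, we construct one estimator whose risk is strictly smaller than that of the vector of sample means for every choice of such populations. No bound on a moment or on a ratio of variances is needed. The result holds for squared error loss, for Zellner's balanced loss and for a class of concave balanced losses, and it extends to all sign-invariant error distributions. We also show that: {\bf (a)} for large samples, exact distribution-free dominance can be combined with the full asymptotic gain of the James--Stein estimator; and {\bf (b)} the sample means are admissible unless at least three of the samples come from populations known to be symmetric and have size at least three.
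\end{abstract}

\section{Introduction}

A balanced loss, in the sense of Zellner \cite{z}, charges an estimate $\delta$ of $\theta\in\R^d$ both for its error and for its departure from a target estimator $\delta_0$. For $\omega\in[0,1)$, the two forms studied in \cite{hmo,ms} are
\begin{gather}
\omega\,\rho(\|\delta-\delta_0\|^2)+(1-\omega)\,\rho(\|\delta-\theta\|^2),\label{loss1}\\
\rho\big(\omega\|\delta-\delta_0\|^2+(1-\omega)\|\delta-\theta\|^2\big).\label{loss2}
\end{gather}
For $\rho(t)=t$, both reduce to balanced squared error loss, which is ordinary squared error loss when $\omega=0$.

Building on \cite{bs,ms}, Hobbad, Marchand and Ouassou \cite{hmo} obtained shrinkage estimators that dominate the usual estimator of a spherically symmetric location vector under such losses. They observe that their results apply to sample means, and that one estimator can serve for several densities at once. The permissible amount of shrinkage depends on the density, however, and can be arbitrarily small. This raises a basic question: how much must be known about the errors before the sample mean can be beaten?

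We consider this question in the setting where Stein's paradox \cite{js,st} is most striking, that of unrelated problems. We observe $d$ samples $X_j=(X_{j1},\dots,X_{jn_j})$, with $X_{ji}=\theta_j+Z_{ji}$. The target $\delta_0$ is the vector $\bar X$ of sample means, and $\bar Z=\bar X-\theta$. Our assumption is the following.
\begin{quote}
{\bf C1}: The array $(Z_{ji})$ has a Lebesgue density and finite second moments, and its distribution is unchanged when any one entry changes sign.
\end{quote}
The main example consists of independent samples from $d$ arbitrary, unknown and possibly different symmetric densities with finite variances.

Earlier dominance results require more information. Brown \cite{br} treats a known location family, while Berger and Bock \cite{bb} treat normal populations with unknown variances. The estimators of Shinozaki \cite{sh}, for independent coordinates, and of Xu \cite{xu}, for sign-invariant distributions, rely on moments of the error distribution. Those of Cellier, Fourdrinier and Robert \cite{cfr} are distribution-free, but require the observations to be jointly spherical, which for independent observations means normal with a common variance. Beyond such models, guarantees have been given in high dimensions under further distributional conditions \cite{fgrs,wtcm}. In the other direction, the paradox cannot occur with finite sample spaces \cite{gu}, and the sample mean is admissible in the fully nonparametric model \cite{mgv}.

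We show that symmetry alone is enough. For $d\ge3$ and all $n_j\ge4$, a single estimator dominates $\bar X$ under every distribution satisfying {\bf C1}. To our knowledge, this was not known for any dimension or sample size, even under squared error loss.

The difficulty is seen when the first population is $\frac12N(\theta_1-m,1)+\frac12N(\theta_1+m,1)$ with $m$ large. With probability $2^{1-n_1}$ the whole sample comes from one component, and it then looks like a normal sample of unit variance. Shrinking such a sample can increase the risk by an amount of order $m$, while the other coordinates can save only a bounded amount. The damage must therefore be repaired within the same coordinate, and we do this with a jackknife-type correction.

Section 2 contains the main dominance result. Section 3 shows that, in large samples, the distribution-free guarantee costs none of the normal-theory gain. Section 4 gives the converse admissibility result. Two technical proofs are placed in an Appendix.

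\section{Risk analysis for samples of size at least four}

\subsection{Preliminary results and definitions}

Fix $\kappa\in(0,1]$. In this section, $\rho$ satisfies the following condition.
\begin{quote}
{\bf C2}: $\rho(0)=0$, $\rho$ is differentiable and concave, $\kappa\le\rho'\le1$, and $t\mapsto\rho(t^2)$ is convex.
\end{quote}
Examples are $\rho(t)=t$ and $\rho(t)=\kappa t+2(1-\kappa)(\sqrt{1+t}-1)$.

By a \emph{weight} we mean an even function $w:\R\to[\kappa,1]$ which is non-increasing on $\R_+$ and for which $zw(z)$ is non-decreasing. Rescaling the argument of a weight gives a weight. We write $\Delta(\delta)$ for the risk of $\delta$ minus that of $\bar X$. The first lemma is the tangent line bound used in \cite{bs,hmo,ms}.

\begin{lem}\label{tangent}
Assume {\bf C1} and {\bf C2}, and let $\delta=\bar X-(1-\omega)g$ with $\E\|g\|^2<\infty$. Then
\begin{equation}\label{risk}
\Delta(\delta)\le(1-\omega)^2\,\E\big[\|g\|^2-2W\bar Z^{\top}g\big],
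\end{equation}
where $W=\rho'(\|\bar Z\|^2)$ for loss \eqref{loss1} and $W=\rho'((1-\omega)\|\bar Z\|^2)$ for loss \eqref{loss2}. Equality holds for $\rho(t)=t$. As a function of any one coordinate of $\bar Z$, $W$ is a weight.
\end{lem}

\noindent{\bf Proof.} Expand the squares and use $\rho(s)-\rho(t)\le\rho'(t)(s-t)$, $\rho(t)\le t$ and $\rho'\le1$. For the last claim, put $u=cz^2+c'$ with $c>0$ and $c'\ge0$. On $z>0$, the function $z\rho'(u)$ is the product of the non-negative, non-decreasing functions $z/\sqrt u$ and $\sqrt u\,\rho'(u)$. \qed

\medskip
As in Efron \cite{ef}, we condition on the absolute values of the errors. Under {\bf C1} these are almost surely positive and distinct, and the signs are then independent and uniform. For the rest of this subsection we consider one sample in this conditional model:
\begin{equation}\label{sign}
X_i=\theta+Z_i,\qquad Z_i=\pm v_i\ \text{ with independent uniform signs},\qquad i=1,\dots,n.
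\end{equation}
Here $\theta\in\R$, $n\ge4$, and $v_1,\dots,v_n$ are distinct positive numbers. The $2^n$ values of $Z$ are called \emph{patterns}.

For $x\in\R^n$ with distinct entries, let $\bar x$ and $R$ be the mean and the range. Let $\bar x_{(i)}$ and $R_{(i)}$ be the same quantities with $x_i$ deleted. Let $I$ consist of all indices except the first one at which $R_{(i)}$ is smallest. Since $R\le R_{(i)}+R_{(k)}$ for $i\ne k$,
\begin{equation}\label{half}
R_{(i)}\ge R/2\qquad\text{for } i\in I.
\end{equation}
Set $K=100$, $\psi(u)=u/(1+|u|)$ and $T(x)=(|\bar x|+R)/R^2$. For $L\ge1$, define
\begin{equation}\label{G}
G_L(x)=\I(R\ge K)\left\{\sum_{i=1}^n\psi\Big(\frac{\bar x_{(i)}}{R_{(i)}^2}\Big)
-\frac75\sum_{i\in I}\psi\Big(\frac{\bar x}{R_{(i)}^2}\Big)
+\frac{2n-7}{5}\,\psi\Big(\frac{L\bar x}{R^2}\Big)\right\}.
\end{equation}
The coefficients in \eqref{G} sum to zero, and their absolute values sum to less than $3n$.

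In model \eqref{sign}, put $m=\max_iv_i$ and $\zeta=(|\theta|+m)/m^2$. Let $Z^*$ be the pattern in which only the entry of smallest absolute value is negative. It has $m\le R\le2m$ and mean at least $m/n$. Every pattern has $R\le2m$ and $|\bar Z|\le m$, so
\begin{equation}\label{Tzeta}
T\ge\zeta/4\ \text{ on every pattern},\qquad T\le2\zeta\ \text{ on } Z^*.
\end{equation}

\begin{lem}\label{key}
{\bf (a)} For all $L\ge1$, $|G_L|\le12n/(1+T)$.

\noindent{\bf (b)} There are $c,C>0$, depending only on $n$ and $\kappa$, such that in model \eqref{sign}, for every weight $w$ and every $L\ge1$,
$$\E\big[w(\bar Z)\,\bar Z\,G_L(X)\big]\ge\frac{cL}{(4+L\zeta)^2}\,\I(\zeta\le1/K)-\frac{C}{(1+\zeta)^2}.$$
\end{lem}

\noindent{\bf Proof.} {\bf (a)} We may assume $R\ge K$. If $|\bar x|\le R^2$, then $T\le2$ and $|G_L|\le3n$. If $|\bar x|>R^2$, all the arguments of $\psi$ in \eqref{G} have the sign of $\bar x$ and absolute value at least $|\bar x|/(2R^2)\ge T/4$. The bound follows because the coefficients sum to zero and $|\psi(u)-\mathrm{sgn}\,u|=1/(1+|u|)$.

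\medskip\noindent{\bf (b)} Let $h(z)=zw(z)$. For $r>0$, let
\begin{equation}\label{Psi}
\Psi_r(z)=\frac12\Big\{\psi\Big(\frac{\theta+z}{r}\Big)-\psi\Big(\frac{\theta-z}{r}\Big)\Big\}
=\frac z2\int_{-1}^1\frac{r\,du}{(r+|\theta+zu|)^2}.
\end{equation}
This function is odd, has the sign of $z$, and satisfies $|\Psi_r(z)|\le\min(1,|z|/r)$. Replacing $Z$ by $-Z$ leaves all the ranges unchanged. Hence
$$\E[h(\bar Z)G_L(X)]=\sum_{i=1}^n\E(P_i-N_i)+\E Q,$$
where
\begin{align*}
P_i&=\I(R\ge K)\,h(\bar Z)\,\Psi_{R_{(i)}^2}(\bar Z_{(i)}),\\
N_i&=\tfrac75\,\I(R\ge K,\ i\in I)\,h(\bar Z)\,\Psi_{R_{(i)}^2}(\bar Z),\\
Q&=\tfrac{2n-7}{5}\,\I(R\ge K)\,h(\bar Z)\,\Psi_{R^2/L}(\bar Z).
\end{align*}
We have $Q\ge0$ on every pattern. If $\zeta\le1/K$, then $m\ge K$, and the pattern $Z^*$ alone gives
$$\E Q\ge\frac{2^{-n}\kappa}{5}\,\frac{m^2}{n^2}\,\frac{m^2/L}{(4m^2/L+|\theta|+m)^2}
=\frac{2^{-n}\kappa}{5n^2}\,\frac{L}{(4+L\zeta)^2}.$$
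It remains to bound $\E(P_i-N_i)$ below by a constant multiple of $-(1+\zeta)^{-2}$.

If $m<K/2$, both terms vanish, so let $m\ge K/2$. If $|\theta|\ge m^2$, then $|\theta+zu|\ge|\theta|/2$ and $r\le4m^2$ in each use of \eqref{Psi}. Thus $|P_i|$ and $\frac57N_i$ are at most $16m^4/\theta^2\le144/(1+\zeta)^2$. If $|\theta|<m^2$, then $\zeta\le2$ and a constant lower bound suffices. For $m\le K^2$, this follows from $|h(\bar Z)|\le K^2$ and $|\Psi_r|\le1$.

Suppose finally that $m>K^2$. Call a pattern \emph{tight} if $R<m/K$. The entries of a tight pattern have a common sign and absolute values in $[m(1-1/K),m]$. A pattern that is not tight has $R>K$ and, by \eqref{half}, $N_i\le6K^2$.

Pair each pattern $Z$ with the pattern $Z'$ obtained by changing its $i$th sign. The two have the same $\bar Z_{(i)}$ and $R_{(i)}$, and at most one is tight. Put $r=R_{(i)}^2$. If neither is tight, then
$$P_i(Z)+P_i(Z')=\{h(\bar Z)+h(\bar Z')\}\,\Psi_r(\bar Z_{(i)})\ge0,$$
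because $h$ is odd and non-decreasing and $\bar Z+\bar Z'=2(1-1/n)\bar Z_{(i)}$.

Now let $Z$ be tight, and by symmetry take its entries positive. Since $n\ge4$,
$$\bar Z>\bar Z'=\bar Z-2Z_i/n\ge(\tfrac12-\tfrac1K)\bar Z.$$
It follows that $P_i(Z)$ and $P_i(Z')$ are non-negative. As $w$ is non-increasing, we also have $h(\bar Z')\ge(\frac12-\frac1K)h(\bar Z)$. If $N_i(Z)\ne0$, then $R\ge K$ and $r\ge R^2/4$, so that
$$|\bar Z_{(i)}-\bar Z|\le R/4\le r/K,\qquad \bar Z_{(i)}\ge(1-1/K)\bar Z.$$
Using these inequalities in the integral in \eqref{Psi}, we obtain
$$P_i(Z)+P_i(Z')\ge\frac{(\frac32-\frac1K)(1-\frac1K)}{(1+\frac1K)^2}\,h(\bar Z)\,\Psi_r(\bar Z)\ge N_i(Z),$$
since the numerical factor exceeds $1.44$. Thus, on every pair, the two values of $P_i-N_i$ sum to at least $-12K^2$. This completes the proof. \qed

\medskip
The constants in Lemma \ref{key} are far from their normal-theory values, so a direct comparison of gains and costs would require a large dimension. We reach $d=3$ by comparing both with a slowly decaying function. Let
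$$\beta(u)=(1+u)^{-4/5},\qquad q(u)=\tfrac34\beta(u)+u\beta'(u)=\frac{15-u}{20(1+u)^{9/5}}.$$
Then $|q|\le\beta\le1$ on $\R_+$, and $q(u)\le-u^{-4/5}/50$ for $u\ge30$. The next inequality takes the place of Stein's identity.

\begin{lem}\label{stein}
There is $L_0=L_0(n,\kappa)\ge1$ such that, in model \eqref{sign}, for all $L\ge L_0$, all $t>0$ and every weight $w$,
$$\E\big[w(\bar Z)\,\bar Z\,G_L(X/t)\big]\ge L^{9/10}\,t\,\E\big[w(\bar Z)\,q(Lt\,T(X))\big].$$
\end{lem}

\noindent{\bf Proof.} Since $T(x/t)=tT(x)$, rescaling reduces the claim to $t=1$. Take $L\ge120K$.

If $L\zeta\le120$, Lemma \ref{key} shows that the left side is at least $cL/124^2-C$. The right side is at most $L^{9/10}$, so the inequality holds for large $L$.

If $L\zeta>120$, then $LT\ge30$ on every pattern by \eqref{Tzeta}. Every pattern therefore contributes negatively to the right side. Keeping only $Z^*$, we find that the right side is at most
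$$-\frac{\kappa\,2^{-n}}{50}\,L^{9/10}(2L\zeta)^{-4/5}\le-\frac{\kappa\,2^{-n}}{100}\,\frac{L^{1/10}}{(1+\zeta)^2}.$$
For large $L$ this is below $-C/(1+\zeta)^2$, and Lemma \ref{key} applies again. \qed

\subsection{Dominance finding}

We return to $d$ samples. Put $T_j=T(X_j)$ and define
\begin{equation}\label{est}
\delta_a=\bar X-a(1-\omega)\,g,\qquad
g_j=\int_0^\infty G_L(X_j/t)\prod_{k\ne j}\beta(LtT_k)\,dt,
\end{equation}
where $G_L(X_j/t)$ is computed with sample size $n_j$.

\begin{theorem}\label{main}
Let $d\ge3$ and $4\le n_j\le n$ for all $j$. Choose $L\ge\max_jL_0(n_j,\kappa)$ and
$$0<a<\frac{1}{1728\,n^2L^{11/10}}.$$
Then $\delta_a$ has strictly smaller risk than $\bar X$ under both losses \eqref{loss1} and \eqref{loss2}. This holds simultaneously for every $\theta\in\R^d$, every error distribution satisfying {\bf C1}, and every $\rho$ satisfying {\bf C2}.
\end{theorem}

\noindent{\bf Proof.} Let $B(t)=\prod_{k=1}^d\beta(LtT_k)$ and $J=\int_0^\infty tB(t)\,dt$. If $R_{\max}$ is the largest of the $d$ sample ranges, then $B(t)\le(1+t/R_{\max})^{-12/5}$. Hence $0<\E J<\infty$, and $t^2B(t)\to0$ as $t\to\infty$.

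By Lemma \ref{key}(a),
$$|G_L(X_j/t)|\le\frac{12n}{1+tT_j}\le12nL\,\beta(LtT_j).$$
Since $0\le B\le1$, we have $(\int_0^\infty B)^2=2\int_0^\infty B(t)\int_0^tB(s)\,ds\,dt\le2J$. Therefore
\begin{equation}\label{cost}
\|g\|^2\le2d\,(12nL)^2J.
\end{equation}
The same bounds justify the interchanges of integrals below.

Fix $j$, and condition on the absolute errors of the $j$th sample and on all the other samples. Then $X_j$ follows model \eqref{sign}, $W$ is a weight evaluated at $\bar Z_j$, and the product in \eqref{est} is fixed. Applying Lemma \ref{stein} for each $t$ and summing over $j$ gives
\begin{align*}
\E[W\bar Z^{\top}g]
&\ge L^{9/10}\,\E\int_0^\infty t\sum_{j=1}^dq(LtT_j)\prod_{k\ne j}\beta(LtT_k)\,dt\\
&=L^{9/10}\,\E\int_0^\infty t\Big\{\frac{3d}{4}B(t)+tB'(t)\Big\}dt
=L^{9/10}\Big(\frac{3d}{4}-2\Big)\E J.
\end{align*}
For $d\ge3$, we have $3d/4-2\ge d/12$. Combining this with \eqref{risk} and \eqref{cost}, we conclude that
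$$\Delta(\delta_a)\le2ad(1-\omega)^2\Big\{a(12nL)^2-\frac{L^{9/10}}{12}\Big\}\E J<0,$$
as claimed. \qed

\subsection{Examples and discussion}

\subsubsection{Unrelated populations and spherical samples}

The same estimator serves whether three populations are all normal, or are respectively uniform, Student with three degrees of freedom and sharply bimodal, on arbitrary scales. The observations within a sample need not be identically distributed.

Independence between the samples is not required either. Condition {\bf C1} holds for the coordinates of $n$ independent vectors with a spherically symmetric density $f(\|x-\theta\|^2)$ and finite variance. For $n\ge4$ and losses satisfying {\bf C2}, Theorem \ref{main} thus gives dominance in the model of \cite{hmo} with a cut-off point that does not depend on $f$.

\subsubsection{Why four observations are used}

For $G_L$ to vanish at infinity, the $n-1$ negative terms in \eqref{G} must balance the $n$ leave-one-out terms and the last positive term. Their common coefficient must therefore exceed $n/(n-1)$. The pairing of patterns can absorb any coefficient below $2(n-1)/n$. These requirements are compatible when $2(n-1)^2>n^2$, that is, when $n\ge4$. The value $7/5$ meets both for all such $n$.

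\section{Risk analysis for large samples}

\subsection{Dominance finding}

The cut-off point in Theorem \ref{main} is very small, and so is the improvement it guarantees. We now show that a substantial improvement is possible for large samples. Here $\rho(t)=t$.

For a sample $x\in\R^n$ with distinct entries, put $\lambda=\log n$ and
$$S=\frac1{n^2}\sum_i(x_i-\bar x)^2,\quad M=\frac1n\max_i|x_i-\bar x|,\quad
\Lambda=\lambda^2M^2+\frac S\lambda,\quad U=\frac{\bar x^2+\Lambda}{S^2}.$$
For $y>0$, define
\begin{align*}
A(x,y)&=\frac12\,\psi\Big(\frac{\bar x}{\sqrt S}\Big)+\frac{1}{n(n-1)}\sum_{i<k}\psi\Big(\frac{\bar x}{\sqrt y\,(x_i-x_k)^2}\Big),\\
H(x,y)&=\frac{\bar x/S}{y+U}+\frac{A(x,y)}{n\sqrt{y+U}}.
\end{align*}
Note that $|A|\le1$. Writing $S_j,\Lambda_j,U_j$ for the statistics of the $j$th sample and $Y=\sum_jU_j$, we consider
$$\delta_a^*=\bar X-a(1-\omega)\,g^*,\qquad g_j^*=H(X_j,\,Y-U_j).$$
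The first term of $H$ gives a regularized estimator of the type used for normal populations in \cite{bb}. The second term protects against samples that hide the spread of their population. The following lemma is proved in the Appendix.

\begin{lem}\label{large}
There are absolute constants $C_1$ and $n_*$ such that, in model \eqref{sign} with $n\ge n_*$ and for every $y>0$,
$$\E[\bar Z\,H(X,y)]\ge\E\Big[\frac{1-C_1/\log n}{y+U}-\frac{2\bar X^2/S^2}{(y+U)^2}\Big].$$
\end{lem}

\begin{theorem}\label{full}
Let $d\ge3$ and $0<a<2(d-2)$, and consider balanced squared error loss.

\noindent{\bf (a)} There is $n_0(a,d)$ such that, if all $n_j\ge n_0(a,d)$, then $\Delta(\delta_a^*)<0$ for every $\theta$ and every error distribution satisfying {\bf C1}.

\noindent{\bf (b)} Suppose that the samples are independent and have a common size $n$. Suppose also that the errors are drawn from fixed symmetric densities with variances $\sigma_j^2$ and a finite moment of order greater than two. For $\theta=\mu/\sqrt n$,
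$$\lim_{n\to\infty}n\,\Delta(\delta_a^*)=-a\{2(d-2)-a\}(1-\omega)^2\,\E\Big[\Big(\sum_j\eta_j^2/\sigma_j^4\Big)^{-1}\Big],$$
where the $\eta_j\sim N(\mu_j,\sigma_j^2)$ are independent.
\end{theorem}

\noindent{\bf Proof.} Let $n=\min_jn_j\ge n_*$. We have $\sum_j\bar X_j^2/S_j^2\le Y$ and $\|g^*\|\le(1+\sqrt d/n)/\sqrt Y$. Also $1/Y\le S_1\log n_1$, which is integrable. Apply Lemma \ref{large} to each sample, conditioning as in the proof of Theorem \ref{main}. By \eqref{risk},
\begin{equation}\label{bound}
\Delta(\delta_a^*)\le-a(1-\omega)^2\Big\{2(d-2)-\frac{2C_1d}{\log n}-a\Big(1+\frac{\sqrt d}{n}\Big)^2\Big\}\,\E\frac1Y.
\end{equation}
This proves (a).

In (b), $\sqrt n\,\bar X\to\eta$ in distribution, while $nS_j\to\sigma_j^2$ and $n\Lambda_j\to0$ in probability. Jointly in distribution, it follows that
$$Y/n\to Y_\infty=\sum_k\eta_k^2/\sigma_k^4,\qquad \sqrt n\,g_j^*\to\frac{\eta_j}{\sigma_j^2Y_\infty}.$$
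Fatou's lemma, applied to $n/Y$ in \eqref{bound}, bounds $\limsup n\Delta(\delta_a^*)$ above by the stated limit. By Stein's identity, that limit is the risk difference of the limiting estimator in the normal model. Since $n$ times the risk of $\bar X$ is constant, Fatou's lemma applied to $n$ times the loss of $\delta_a^*$ gives the matching lower bound. \qed

\subsection{Example}

With equal variances, $\omega=0$ and $a=d-2$, the limiting estimator is that of James and Stein. At $\theta=0$, the ratio of the risk of $\delta_a^*$ to that of $\bar X$ then tends to $2/d$. At the same time, for each fixed $n\ge n_0$, there are no symmetric populations of finite variance for which $\delta_a^*$ does worse than $\bar X$.

\section{Admissibility of the sample means}

We now examine which assumptions are necessary. Consider $d$ independent i.i.d.\ samples, the $j$th from an unknown density with mean $\theta_j$ and finite variance. Some specified populations are known to be symmetric, and the others are unrestricted. Call a sample \emph{active} if its population is known to be symmetric and $n_j\ge3$. We use the information inequality method of Hodges and Lehmann \cite{hl} and Stein \cite{st}, together with the following lemma, which is proved in the Appendix.

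\begin{lem}\label{liouville}
Let $b:\R^d\to\R^d$ be bounded, with bounded derivatives of all orders, and suppose that $2\,\mathrm{div}\,b+\|b\|^2\le0$. Suppose also that, for some $C$ and all but at most two indices $j$,
\begin{equation}\label{mono}
b_j(\theta+te_j)\le b_j(\theta)+C/t\qquad(\theta\in\R^d,\ t>0).
\end{equation}
Then $b=0$.
\end{lem}

\begin{theorem}\label{adm}
Suppose that at most two samples are active. Under balanced squared error loss, any estimator whose risk never exceeds that of $\bar X$ equals $\bar X$ almost everywhere. In particular, $\bar X$ is admissible, whatever the value of $d$.
\end{theorem}

\noindent{\bf Proof.} Write the estimator as $\bar X+(1-\omega)g$. Throughout the model, $\E\|g\|^2<\infty$ and
\begin{equation}\label{dom}
\E\big[2\bar Z^{\top}g+\|g\|^2\big]\le0.
\end{equation}
First take the populations to be $N(\theta_j,n_j)$, and put $b(\theta)=\E_\theta g$. The score is $\bar Z\sim N_d(0,I_d)$, so $\E_\theta[\bar Z^{\top}g]=\mathrm{div}\,b(\theta)$. Thus \eqref{dom} gives $2\,\mathrm{div}\,b+\|b\|^2\le0$ and $\E_\theta\|g\|^2\le4d$. By the Cauchy--Schwarz inequality, $b$ and each of its derivatives are bounded.

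Next let $j$ be an index that is not active, write $n=n_j$, and replace the $j$th population by $(1-p)N(\theta_j,n)+pN(\theta_j+t,n)$. Let $k$ be the number of observations drawn from the second component, and put $\gamma_k=\E(g_j\mid k)$. The numbers $\gamma_k$ do not depend on $p$, and $\gamma_0=b_j(\theta)$ and $\gamma_n=b_j(\theta+te_j)$. The error of $\bar X$ is now $\varepsilon+t(k/n-p)e_j$, with $\varepsilon\sim N_d(0,I_d)$. Since $2\varepsilon^{\top}g+\|g\|^2\ge-\|\varepsilon\|^2$, inequality \eqref{dom} yields
\begin{equation}\label{binom}
\E_p\big[(k/n-p)\gamma_k\big]\le\frac{d}{2t}
\end{equation}
whenever this mixture belongs to the model.

If $n\le2$, take the symmetric mixture $p=1/2$. The left side of \eqref{binom} is $2^{-n-1}(\gamma_n-\gamma_0)$, which gives \eqref{mono}.

Otherwise the population is unrestricted, and every $p$ is allowed. By \eqref{binom}, the polynomial $F(p)=\E_p\gamma_k$ satisfies $F'(p)\le nd/\{2tp(1-p)\}$. The $n$-point Gauss--Legendre rule on $(0,1)$ has positive weights and interior nodes, and it integrates $F'$ exactly. Hence $F(1)-F(0)\le C/t$ with $C$ depending only on $n$ and $d$, which is again \eqref{mono}.

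Lemma \ref{liouville} now gives $b=0$. In the normal model, \eqref{dom} becomes $\E_\theta\|g\|^2\le0$, so $g=0$ almost everywhere. \qed

\section{Concluding remarks}

In the model of Section 4, Theorem \ref{main} can be applied to any three symmetric samples of size at least four, leaving the other means unchanged. Together with Theorem \ref{adm}, this gives a complete answer under balanced squared error loss, provided that no symmetric sample has size exactly three: \emph{the vector of sample means is inadmissible if and only if at least three samples come from populations known to be symmetric and have size at least four.}

Some questions remain open. We have not settled the case of samples of size three. Condition {\bf C2} excludes the bounded and logarithmic losses treated in \cite{hmo}, and we do not know whether distribution-free dominance under {\bf C1} is possible for them. Finally, we have not tried to make the constants in Theorem \ref{main}, or the threshold $n_0$ in Theorem \ref{full}, suitable for practical use.

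\section{Appendix}

\noindent{\bf Proof of Lemma \ref{large}.} Put $c_i=v_i/n$ and $c=\max_ic_i$. Since $H(sx,y/s^2)=sH(x,y)$ for $s>0$, we may assume that $\E\bar Z^2=\sum_ic_i^2=1$. Then
$$|\bar Z|\le\sqrt n,\qquad S=1-\bar Z^2/n,\qquad|M-c|\le|\bar Z|/n,\qquad n^{-1/2}\le c\le1.$$
Put $\nu=1/(y+\theta^2+1)$. Throughout, $n$ exceeds a sufficiently large absolute constant and the constants in $O(\cdot)$ are absolute. The symbol $\lesssim$ denotes inequality up to a factor that is a fixed power of $n$. Call a pattern \emph{good} if $|\bar Z|\le\lambda$, and \emph{bad} otherwise. By Hoeffding's inequality, bad patterns have probability at most $2e^{-\lambda^2/2}$, which decays faster than any power of $n$.

Hold the residuals $x_i-\bar x$ fixed, and regard $A$ and $H$ as functions of $u=\bar x$. Then $H=f+A\phi/n$, where
$$f(u)=\frac{Su}{u^2+\Lambda+yS^2},\qquad\phi(u)=\frac{S}{\sqrt{u^2+\Lambda+yS^2}}.$$
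We have $A'\ge0$, and both $|f'|$ and $|\phi'|$ are at most $p=\phi^2/S$. The inequality to be proved is
\begin{equation}\label{goal}
\E[\bar ZH]\ge\E[Sf'(\bar X)]-O(1/\lambda)\,\E\phi^2(\bar X).
\end{equation}
Let $V$ be an independent uniform variable on $[-1,1]$, and put $\xi=\theta+V\bar Z$. Replacing $Z$ by $-Z$ leaves the function $H(\cdot)$ unchanged, so
\begin{equation}\label{deriv}
\E[\bar ZH]=\E[\bar Z^2H'(\xi)].
\end{equation}
Part of the contribution of the good patterns to \eqref{deriv} is
$$\Gamma=\frac1n\,\E\big[\I(\text{good})\,\bar Z^2A'(\xi)\phi(\xi)\big]\ge0.$$
On good patterns, $\phi(\xi)\gtrsim\sqrt\nu$.

\medskip\noindent\emph{Step 1: bad patterns.} Fix a bad pattern $z$, with mean $\bar z$, value $s$ of $S$, and associated function $p$. We claim that
\begin{equation}\label{harm}
\bar z^2\,\E_V\,p(\theta+V\bar z)\lesssim\nu+\Gamma.
\end{equation}
If $|\theta|\le2\sqrt n$, the left side is at most $\sqrt n\int_\R p\le\pi\sqrt{n\lambda/(1+y)}$. On good patterns the first term of $A$ gives $A'(\xi)\gtrsim1$, and $\E[\I(\text{good})\bar Z^2]\ge1/2$. Thus $\Gamma\gtrsim(1+y)^{-1/2}$, and \eqref{harm} holds.

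If $|\theta|>2\sqrt n$, the left side of \eqref{harm} is at most $4ns/(\theta^2+ys^2)$. This is $\lesssim\nu$ when $y\le\theta^2$, so let $y>\theta^2$. Choose $i,k$ such that $D=|z_i-z_k|$ is the range of $z$. Then $s\le D^2\le2n^2s$. On the event $F=\{Z_iZ_k=z_iz_k\}$ we have $|X_i-X_k|=D$. By the Cauchy--Schwarz inequality,
$$\E[\I(F)\bar Z^2]=\frac1{2n^2}\Big\{(z_i+z_k)^2+\sum_{l\ne i,k}z_l^2\Big\}\ge\frac{\bar z^2}{2n}\ge\frac1{2n}.$$
Removing the bad patterns from $F$ leaves at least $1/(4n)$. The $(i,k)$ term of $A$ therefore gives
$$\Gamma\gtrsim\sqrt\nu\,\frac{\sqrt y\,D^2}{(\sqrt y\,D^2+2|\theta|)^2}\gtrsim\frac{s}{\theta^2+ys^2},$$
where we used $y\nu\ge1/3$. This proves \eqref{harm}. Since $H'\ge-2p$, the bad patterns together contribute at least $-(\nu+\Gamma)/n$ to \eqref{deriv}.

\medskip\noindent\emph{Step 2: good patterns.} Let $f_0$ and $\phi_0$ be $f$ and $\phi$ with $(S,\Lambda)$ replaced by the non-random pair $(1,\Lambda_0)$, where $\Lambda_0=\lambda^2c^2+1/\lambda$. On every pattern, for $|u-\theta|\le|\bar Z|$,
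\begin{equation}\label{phi}
\max\{\phi^2(u),\phi_0^2(u)\}\le\frac{\lambda}{y+u^2+1}\le2\lambda(1+\bar Z^2)\,\nu.
\end{equation}
On good patterns, $S$ and $\Lambda/\Lambda_0$ are $1+O(\lambda/\sqrt n)$. Put $\epsilon=\lambda^4\nu/\sqrt n$. For such patterns and such $u$, the quantities $f'-f_0'$, $Sf'-f_0'$, $\phi^2-\phi_0^2$ and $A\phi'/n$ are all $O(\epsilon)$. On bad patterns, \eqref{phi} bounds $|f_0'|$, $|Sf'|$, $\phi^2$ and $\phi_0^2$. Combining these facts with Step 1, and discarding the non-negative term $(1-1/n)\Gamma$, we obtain
\begin{gather*}
\E[\bar ZH]\ge\E[\bar Z^2f_0'(\xi)]-O(\epsilon)=\E[\bar Zf_0(\bar X)]-O(\epsilon),\\
\E[Sf'(\bar X)]=\E f_0'(\bar X)+O(\epsilon),\qquad\E\phi^2(\bar X)=\E\phi_0^2(\bar X)+O(\epsilon).
\end{gather*}
By Jensen's inequality, $\E\phi_0^2(\bar X)\ge\nu/(2+\lambda^2)$. Hence $\epsilon=O(1/\lambda)\,\E\phi_0^2(\bar X)$.

\medskip\noindent\emph{Step 3: integration by parts.} Averaging over one sign at a time gives the zero-bias identity (cf.\ \cite{gr})
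$$\E[\bar Zf_0(\bar X)]=\sum_ic_i^2\,\E f_0'(\bar X-Z_i/n+Vc_i).$$
Each argument on the right lies within $2c\le2/\{\lambda\phi_0(\bar X)\}$ of $\bar X$. The function $1/\phi_0$ is $1$-Lipschitz, and $|f_0''|\le6\phi_0^3$. The right side therefore equals $\E f_0'(\bar X)+O(1/\lambda)\,\E\phi_0^2(\bar X)$. With Step 2, this proves \eqref{goal}. \qed

\bigskip\noindent{\bf Proof of Lemma \ref{liouville}.} For $d\le2$ the result is classical \cite{st}. Integrating the inequality against $\varphi^2$, with $\varphi$ smooth and compactly supported, gives $\int\|b\|^2\varphi^2\le16\int\|\nabla\varphi\|^2$. In these dimensions, the right side can be made arbitrarily small while $\varphi=1$ on any given ball.

For $d\ge3$ we use induction, and may assume that \eqref{mono} holds for $j=d$. Write $\theta=(\theta',t)$ and $b=(b',b_d)$. By the Arzel\`a--Ascoli theorem, the averages $r^{-1}\int_0^rb(\theta',t)\,dt$ converge along a sequence $r\to\infty$, locally uniformly with all derivatives, to a limit $(\bar b',\bar b_d)$. The average of $\partial_db_d$ tends to zero because $b$ is bounded. Jensen's inequality then gives
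$$2\,\mathrm{div}\,\bar b'+\|\bar b'\|^2+\bar b_d^{\,2}\le0\qquad\text{on }\R^{d-1}.$$
Property \eqref{mono} for indices below $d$ passes to the limit. By induction $\bar b'=0$, and hence $\bar b_d=0$.

Averaging \eqref{mono} for $j=d$ shows that $b_d(\theta',t)\ge\bar b_d(\theta')=0$. The same argument with averages over $[-r,0]$ shows that $b_d\le0$. Thus $b_d=0$. For each fixed $t$, the induction hypothesis now applies to $b'(\cdot,t)$, and so $b=0$. \qed

\end{document}
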